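# Placing Facilities for Congesting Commuters Can Be Easier than Routing Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Facility Location for Congesting Commuters a solution is a set of facilities, and it pays its opening cost plus the cost of the best flow to it. We consider undirected networks in which every edge has its own nondecreasing concave total cost. Here the best known approximation ratio is logarithmic, and a flow within a constant factor of optimal is hard to find. We ask whether a good set of facilities is also hard to find.

For a common opening cost we find an 8-approximate set. For the $k$-median variant, with every node available as a location, we find a constant-factor set of at most $k$ facilities. The algorithms are deterministic and do not produce the flow. A constant factor remains possible for any bounded number of distinct opening costs, but not for arbitrary opening costs unless P = NP. For selfish commuters with equal demands, where a set pays for its best equilibrium, we show that the optimal ratio is $\Theta(\log|S|)$ unless P = NP, where $S$ is the set of sources.

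## 1 Introduction

Many planning problems combine two decisions: where to open facilities, and how to bring the demand to them. In classical Facility Location the second decision is trivial, since every client takes a shortest path. With economies of scale it is not, since clients gain by sharing edges.

Lianeas, Mertzanidis and Nikolaidaki [9] model this in Facility Location for Congesting Commuters (*FLCC*) and its selfish counterpart (*FLSC*). They call the cost function $\ell_e$ of an edge *good* if it is nonincreasing and $x\ell_e(x)$ is nondecreasing and concave. For undirected networks with good functions and a common opening cost, they give an $O(\log|S|)$-approximation for *FLCC*. They also show that the problem contains Cost-Distance [11], which is hard to approximate within $o(\log\log n)$ [5].

However, a solution in [9] is just a set of facilities, and the flow serves to define its cost. In Cost-Distance the facility is given and only the flow is sought. This suggests a question: **is it hard to decide where to build, or only to decide how to route?** The distinction matters when facilities are permanent while routes can be revised. It also poses an unusual task, since an algorithm must choose a good set without being able to evaluate the candidates.

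**Contribution:** All our results concern undirected networks with good functions, where a facility may open at any node. Our algorithms are deterministic, run in polynomial time, and return only a set of facilities.

We first show that the hardness of routing does not carry over to placement. For a common opening cost, the setting of [9], we find an 8-approximate set (Theorem 1). For the $k$-median variant we find a 326-approximate set of at most $k$ facilities (Theorem 2). In both settings, also returning a flow of comparable cost is hard (Appendix A).

We then examine the role of the common opening cost. If the positive opening costs fall into $q$ intervals of the form $(2^{i-1},2^i]$, we obtain the ratio $O(1+\min\{q,\log|S|\})$, and the routing cost is always within a constant factor of the optimal total cost (Theorem 3). For arbitrary opening costs no constant ratio is possible unless P = NP (Theorem 4). An ordinary gap reduction cannot prove this, because the reduction cannot evaluate the set it receives.

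Our last results concern *FLSC*, whose objective uses the best equilibrium. The guarantee in [9] is $O(\log|S|)$ times the Price of Anarchy, which is unbounded for the class of all good functions. For arbitrary opening costs we obtain $O(1+\log(W/w_{\min}))$, where $W$ is the total demand and $w_{\min}$ is the smallest demand (Theorem 5). For equal demands this is $O(\log|S|)$, which is optimal unless P = NP, even with a common opening cost (Theorem 6).

**Related Work:** Meyerson et al. [11] gave an $O(\log|S|)$-approximation for Cost-Distance and its facility location version, and Chekuri et al. [4] derandomized it. Chuzhoy et al. [5] proved the hardness result mentioned above. Recently, Gholami and Hajiaghayi [7] extended the logarithmic ratio to arbitrary terminal pairs. They also showed that the natural LP has a logarithmic gap even with a single sink. We know of no earlier sublogarithmic guarantee for the facility set when the edges have unrelated concave costs.

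More is known in the *uniform* model, where all edge costs are multiples of one function. There, routing to given facilities has a constant-factor approximation [8], and Ravi and Sinha [15] treated facility location with one cable type. The closest result to ours is due to Zhao and Xiao [18]. For any uniform function they obtain the randomized ratio $174+\varepsilon$, and $2784+\varepsilon$ under a matroid constraint. They allow arbitrary opening costs and return a flow. Theorem 4 and Appendix A show that neither feature can be combined with a constant ratio in our model, under the complexity assumptions stated there.

Our greedy rule descends from those of Mettu and Plaxton [10] and Plesník [14]. The difference is that every node measures distance in its own metric. Our lower bounds on routing cost are moat arguments in the style of [1], and we use the majority-ball selection of Nemirovsky and Yudin [12]. Lemma 10 applies the potential method of Anshelevich et al. [2]. The hardness proofs use a pruning argument from the study of P-selective sets [16, 13], and the network in Theorem 4 adapts the multiscale encoding of Set Cover in [5].

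## 2 Preliminaries

An instance has a connected undirected network $G(V,E)$, sources $S\subseteq V$ with positive rational demands $w_s$, good functions $\ell_e$, and rational opening costs $B_v\ge0$. For $A\subseteq V$, we write $w(A)$ for the demand in $A$ and $B(A)$ for its opening cost. Let $W=w(V)$ and $w_{\min}=\min_s w_s$.

**Cost functions.** Each $\ell_e$ is continuous, nonnegative, and can be evaluated exactly at rational points in polynomial time. Put $g_e(x)=x\ell_e(x)$. Being concave with $g_e(0)=0$, this function is subadditive. In our algorithms we rescale the unit of demand so that **all demands are integers of value at least 7**.

**Flows and Costs.** A flow to $F\subseteq V$ distributes each demand over paths from its source to $F$. If $x_e$ is the total load on $e$, the flow costs $RC(x)=\sum_e g_e(x_e)$. By subadditivity, concatenating or superposing flows costs at most the sum of their costs.

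In a *forest flow* the loaded edges form a forest with one facility, the root, in each tree, and every source sends its demand to its root. A facility without loaded edges counts as a one-node tree. We write $c(T)$ for the cost incurred on a tree $T$. The following fact is standard; compare [9, Section 4].

**Lemma 1.** *For every nonempty $F$ and continuous nondecreasing concave edge costs, some cheapest flow to $F$ is a forest flow.*

*Proof.* Take a cheapest flow, stop every path at its first facility, and contract $F$. Cancel opposite flows and directed cycles. If the support still contains a cycle, flow can be pushed around it in either direction until an edge empties. The cost is concave in the amount pushed, so one of the two directions does not increase it. Repeat until no cycle remains. ∎

**Equilibria.** A flow is a *Nash flow* if each path carrying flow is a shortest path from its source to $F$ under the lengths $\ell_e(x_e)$. In [9] this is required of every path whose edges are all loaded. The two notions agree on forest flows. All equilibria that we construct are forest flows, so our results hold for both.

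**Solutions and Objective.** Let $R(F)$ be the least cost of a flow to $F$, and $R^{eq}(F)$ the least cost of a Nash flow to $F$. *FLCC* asks for a set $F$ minimizing $C(F)=B(F)+R(F)$, and we denote this minimum by $OPT$. *FLSC* minimizes $B(F)+R^{eq}(F)$. The $k$-median variant minimizes $R(F)$ subject to $|F|\le k$.

**Distances and Levels.** For $y>0$, let $d_y$ be the shortest-path distance under the lengths $g_e(y)$. Thus $d_y(u,v)$ is the cost of moving $y$ units together from $u$ to $v$. Since $g_e$ is nondecreasing and $\ell_e$ is nonincreasing,

$$d_x\le \max\{1,x/y\}\cdot d_y\qquad\text{for all }x,y>0. \tag{1}$$

Let $N_y(v,t)=\{u:d_y(u,v)\le t\}$. For $r>0$, define the *level* of $v$ by

$$\omega_r(v)=\text{the largest integer }y\ge1\text{ with }w(N_y(v,r))\ge y .$$

We call $v$ *active* for $r$ if such an integer exists. The balls shrink as $y$ grows, so levels can be computed by binary search. When $r$ increases, active nodes stay active and their levels do not decrease.

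## 3 Instances with a Common Opening Cost

In this section $B_v=B$ for all $v$. We assume $B>0$, since otherwise opening $S$ is optimal.

### The Algorithm

**Procedure $\mathrm{Net}(r,\sigma)$**

1. Start with $F=\emptyset$ and scan the active nodes in nonincreasing order of $\omega_r$.
2. Add the scanned node $v$ to $F$ if $d_{\omega_r(v)}(v,F)>\sigma$, where the distance to $\emptyset$ is infinite.
3. Return $F$.

The algorithm opens $\mathrm{Net}(5B/2,\,7B)$.

A set of nodes $v$ with levels $y_v>0$ is *$\sigma$-separated* if $d_{\min\{y_u,y_v\}}(u,v)>\sigma$ for all distinct members $u,v$. By construction, $\mathrm{Net}(r,\sigma)$ is $\sigma$-separated with the levels $\omega_r$. Moreover, every active $v$ has a *representative* $u$ in it, with $\omega_r(u)\ge\omega_r(v)$ and $d_{\omega_r(v)}(u,v)\le\sigma$.

### The Analysis

We first show that separated balls can be charged to disjoint parts of any flow, although they belong to different metrics. Fix a flow $x$ and a $\sigma$-separated set. For a member $v$, let $z_v(t)$ be the total load on the edges with exactly one endpoint in $N_{y_v}(v,t)$, and put

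$$L(v)=\int_0^{\sigma/2}\min\{1,z_v(t)/y_v\}\,dt .$$

**Lemma 2.** *The balls $N_{y_v}(v,\sigma/2)$ are pairwise disjoint, and $\sum_v L(v)\le RC(x)$.*

*Proof.* Disjointness follows from (1) and the triangle inequality.

Let $\mu_e^v$ be the measure of the set of radii $t\in[0,\sigma/2]$ at which $e$ contributes to $z_v(t)$. Then $\mu_e^v\le g_e(y_v)$. We also have $\min\{1,x_e/y_v\}\,g_e(y_v)\le g_e(x_e)$. Therefore

$$L(v)\le\sum_e\mu_e^v\min\{1,x_e/y_v\}\le\sum_{e:\,\mu_e^v>0}g_e(x_e)\,\frac{\mu_e^v}{g_e(y_v)} .$$

It remains to show that, for each edge $e=ab$, the fractions $\mu_e^v/g_e(y_v)$ sum to at most 1.

If $\mu_e^v>0$, the ball of $v$ contains an endpoint of $e$. So at most two members contribute, and the case of one is immediate. Suppose that $u$ and $v$ contribute, with $a$ in the ball of $u$ and $b$ in the ball of $v$. Put $y=\min\{y_u,y_v\}$. Separation and (1) give

$$\sigma<d_y(u,v)\le d_{y_u}(u,a)+g_e(y)+d_{y_v}(v,b).$$

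Hence

$$\mu_e^u+\mu_e^v\le\big(\sigma/2-d_{y_u}(u,a)\big)+\big(\sigma/2-d_{y_v}(v,b)\big)<g_e(y).$$

Both denominators are at least $g_e(y)$, which proves the claim. ∎

The case of a single ball gives a form of Markov's inequality.

**Lemma 3.** *Suppose that a flow of cost at most $c$ routes a set $A$ of sources to a node $v$. Then for all $y>0$ and $t\ge c$ we have $w(A\setminus N_y(v,t))\le yc/t$, where $0/0=0$.*

*Proof.* Let $z=w(A\setminus N_y(v,t))$. For some $\varepsilon>0$, this demand crosses the boundary of $N_y(v,t')$ for every $t'\le t+\varepsilon$. Lemma 2, applied to the single node $v$, gives $(t+\varepsilon)\min\{1,z/y\}\le c$. Since $c\le t$, the minimum is less than 1. Thus $z\le yc/(t+\varepsilon)$. ∎

Next we bound the routing cost. We use an optimal forest, which the algorithm never sees, to gather the demand into bundles. Each bundle then travels to one of our facilities.

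**Lemma 4.** *Suppose that $d_{\omega_r(v)}(v,F)\le\sigma$ for every active $v$. Let $T$ be a tree of a forest flow to any set of facilities. Then the sources of $T$ can be routed to $F$ at cost at most*

$$\sigma+\Big(1+\frac{15\sigma}{7r}\Big)c(T).$$

*Proof.* Give each edge of $T$ the fixed weight $g_e(x_e)$, and process the edges from the leaves up. Cut an edge if its weight, plus the weight still attached below it, exceeds $r$. Different cuts are charged to disjoint sets of edges, so we obtain at most $1+c(T)/r$ pieces.

Consider a piece $Q$ with top node $v$, weight $c(Q)$ and demand $X>0$. A *branch* of $Q$ consists of an edge from $v$ to a child, together with the part of $Q$ below that edge. This edge was not cut, so the branch has weight at most $r$. The sources of a branch can be routed to $v$ for at most its weight.

Every source $s$ of $Q$ satisfies $d_{w_s}(s,v)\le r$, because the edges on its path had load at least $w_s$. Thus $v$ is active and $\omega:=\omega_r(v)\ge w_s\ge7$. By maximality and integrality, $w(N_{\omega+1}(v,r))\le\omega$. Applying Lemma 3 to each branch, with $y=\omega+1$ and $t=r$, we get

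$$X\le\omega+(\omega+1)\frac{c(Q)}r\le\omega\Big(1+\frac{8c(Q)}{7r}\Big).$$

Gather the demand of $Q$ at $v$ for at most $c(Q)$. By (1), sending it on to $F$ costs at most $\sigma\big(1+8c(Q)/(7r)\big)$. Summing over the pieces proves the lemma. ∎

**Theorem 1.** *For FLCC on undirected networks with good functions and a common opening cost, a set $F$ with $C(F)\le8\cdot OPT$ can be found in deterministic polynomial time.*

*Proof.* Let $F^*$ be optimal, with an optimal forest flow. By disjointness, at most $|F^*|$ of the balls $N_{\omega_r(v)}(v,7B/2)$, $v\in F$, contain a node of $F^*$. For each other ball, at least $\omega_r(v)$ units cross every radius between $r=5B/2$ and $7B/2$, so $L(v)\ge B$. Lemma 2 gives

$$B|F|\le B|F^*|+R(F^*)=OPT.$$

By Lemma 4, each of the $|F^*|$ optimal trees $T$ can be routed to $F$ for $7B+7c(T)$. Hence $R(F)\le7\cdot OPT$. ∎

## 4 Instances with a Bound on the Number of Facilities

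In the $k$-median variant there is no opening cost to absorb the additive term $\sigma$ of Lemma 4. We will pay this term only for a few optimal trees. Each of the other trees nearly coincides with one of our balls, and a suitable center of that ball serves it cheaply.

### The Algorithm

If $g_e(1)=0$, then $g_e$ is identically zero, and we contract $e$. If now $|S|\le k$, we open $S$. Otherwise, write $A_r=\mathrm{Net}(r,6r)$. We have $A_r=S$ when $6r<\min_e g_e(1)$, and $|A_r|=1$ when $r\ge\sum_e g_e(W)$. So step 1 below takes polynomially many doublings.

1. By doubling, find $r$ with $|A_r|>k\ge|A_{2r}|$. Write $\omega=\omega_r$.
2. Group the nodes of $A_r$ by their representatives in $A_{2r}$. Select a node of largest level $\omega$ from each group. Add further nodes of $A_r$ until the selected set $K$ has exactly $k$ nodes.
3. For $v\in K$, let $U_v=N_{\omega(v)}(v,2r)$ and $m_v=w(U_v)$. Choose $f(v)$ to be a node $u\in U_v$ minimizing
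$$\rho_v(u)=\min\{t:\ w(U_v\cap N_{m_v}(u,t))>m_v/2\}.$$
4. Return $F=\{f(v):v\in K\}$.

### The Analysis

**Lemma 5.** *Every node $v$ that is active for $r$ satisfies $d_{\omega(v)}(v,F)\le32r$.*

*Proof.* Let $u$ represent $v$ in $A_r$, and let $u'$ be the node of largest level selected from the group of $u$. Then $\omega(v)\le\omega(u)\le\omega(u')$, and $\omega_{2r}\ge\omega$. By (1), the following bounds therefore hold in $d_{\omega(v)}$. The node $v$ is within $6r$ of $u$. Both $u$ and $u'$ are within $12r$ of their common representative. Finally, $u'$ is within $2r$ of $f(u')$. ∎

Fix an optimal set $F^*$ with an optimal forest flow, of cost $R^*$. The set $K$ is $6r$-separated, and we define $z_v$ and $L(v)$ for this flow with $\sigma=6r$. Call $v\in K$ *light* if $L(v)<r/4$. Call it *clean* if it is light and $N_{\omega(v)}(v,3r)$ contains exactly one node of $F^*$.

**Lemma 6.** *If $v$ is light, then $U_v$ contains a node $o\in F^*$. If $v$ is clean, then the sources of the tree $T$ rooted at $o$ can be routed to $f(v)$ at cost at most $11c(T)$.*

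*Proof.* Write $U=U_v$ and $m=m_v$, and note that $m\ge\omega(v)$. Since $L(v)<r/4$, there are radii $t\in[r,2r]$ and $t'\in[2r,3r]$ with

$$z_v(t)+z_v(t')<\omega(v)/4\le m/4 .$$

The ball of radius $t$ holds demand at least $\omega(v)>z_v(t)$. So it contains a facility $o\in F^*$, and $o\in U$.

Now let $v$ be clean. A source of $T$ outside $U$ must enter the ball of radius $t$. A source of $U$ outside $T$ must leave the ball of radius $t'$. Each of these two sets of sources thus has demand less than $m/4$. In particular, the demand $X$ of $T$ is at most $5m/4$.

By Lemma 3, the sources of $T$ outside $N_m(o,4c(T))$ have demand at most $m/4$. So this ball contains more than half of the demand of $U$, and

$$\rho_v(f(v))\le\rho_v(o)\le4c(T).$$

Two sets that each hold more than half of the demand of $U$ intersect. Hence $d_m(o,f(v))\le8c(T)$, and (1) gives $d_X(o,f(v))\le10c(T)$. We route along $T$ to $o$ and continue to $f(v)$. ∎

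**Theorem 2.** *For the $k$-median variant of FLCC on undirected networks with good functions, a set $F$ with $|F|\le k$ and $R(F)\le326\cdot\min_{|F'|\le k}R(F')$ can be found in deterministic polynomial time.*

*Proof.* Let $k_0$ nodes of $K$ be not light, $k_1$ clean, and $k_2$ light but not clean. Lemma 2 gives $k_0\le4R^*/r$. The balls of radius $3r$ are disjoint, so Lemma 6 gives

$$k_1+2k_2\le|F^*|\le k=k_0+k_1+k_2 .$$

Thus $k_2\le k_0$.

Lemma 6 handles $k_1$ distinct optimal trees. At most $k-k_1\le2k_0\le8R^*/r$ trees remain. By Lemmas 4 and 5, each remaining tree $T$ can be routed to $F$ for at most $32r+70c(T)$. The total is at most $256R^*+70R^*$. ∎

## 5 Instances with Arbitrary Opening Costs

With different opening costs no single radius is appropriate, so we run the greedy rule at every scale. We then show that some loss is unavoidable.

### The Algorithm

The *phases* are consecutive powers of two. The first is at most every positive number among the $B_v$ and the $g_e(1)$. The last is at least $2\sum_e g_e(W)+\max_v B_v$.

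1. Start with $F=\{v:B_v=0\}$.
2. For each phase $r$, in increasing order, scan the active nodes $v$ with $B_v\le r$ in nonincreasing order of $\omega_r$. Add $v$ to $F$ if $d_{\omega_r(v)}(v,F)>4r$.
3. Return $F$.

### The Analysis

**Lemma 7.** *Suppose that a flow of cost $c$ routes a set of sources with demand $X>0$ to a node $o$. Once all phases $r\le4(c+B_o)$ have ended, $d_X(o,F)\le32(c+B_o)$.*

*Proof.* If $B_o=0$, then $o$ is open from the start. Otherwise let $r$ be the first phase with $r\ge\max\{2c,B_o\}$, so that $r\le4(c+B_o)$. Put $y=\lceil X/2\rceil$. Lemma 3 and $X\ge7$ give $w(N_y(o,r))\ge X-y/2\ge y$. Hence $o$ is scanned in phase $r$, with $\omega_r(o)\ge X/2$. Afterwards $d_{\omega_r(o)}(o,F)\le4r$, and (1) gives $d_X(o,F)\le8r$. ∎

**Lemma 8.** *Phase $r$ opens at most $\min\{|S|,\ 34\cdot OPT/r\}$ facilities.*

*Proof.* The nodes opened in this phase are $4r$-separated. Their balls of radius $2r$ are disjoint and each contains a source, which gives the first bound.

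Fix an optimal set $F^*$ with an optimal forest flow. Let $v$ be opened in phase $r$, and write $\omega=\omega_r(v)$ and $N=N_\omega(v,2r)$. Let $I(v)$ be $B(F^*\cap N)$ plus the cost of the optimal flow on the edges with both endpoints in $N$. We claim that $L(v)\ge r/2$ or $I(v)>r/32$. This suffices, because each of $\sum_vL(v)$ and $\sum_vI(v)$ is at most $OPT$.

Suppose that both inequalities fail. Then $z_v(t)<\omega/2$ for some $t\in[r,2r]$. So the sources whose optimal paths lie entirely in $N$ have demand more than $\omega/2$. Group these sources by their facility $o$. Let $X_o$ be the demand of a group and $c_o$ the cost of routing it alone along its optimal paths.

Different groups use disjoint edges, so $\sum_o(c_o+B_o)\le I(v)$. Hence some group satisfies $(c_o+B_o)/X_o\le2I(v)/\omega$. Since $4(c_o+B_o)\le r/8$, Lemma 7 applies to this group before phase $r$ begins. At that time,

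$$d_\omega(o,F)\le\max\{1,\omega/X_o\}\cdot32(c_o+B_o)\le64I(v)\le2r .$$

Therefore $d_\omega(v,F)\le4r$, and $v$ would not have been opened. ∎

**Theorem 3.** *Consider FLCC on an undirected network with good functions, where the positive opening costs lie in $q$ intervals of the form $(2^{i-1},2^i]$. In deterministic polynomial time one can find $F$ with*

$$R(F)\le33\cdot OPT\qquad\text{and}\qquad B(F)\le\min\{68q,\ O(\log(2|S|))\}\cdot OPT .$$

*Proof.* Route each optimal tree $T$ to its root $o$ and then to $F$. By Lemma 7 this costs at most $c(T)+32(c(T)+B_o)$, which gives the first bound.

A facility with cost in $(2^{i-1},2^i]$ can open only in a phase $r\ge2^i$. By Lemma 8, at most $68\cdot OPT/2^i$ such facilities open, and together they cost at most $68\cdot OPT$.

Lemma 8 also shows that the phases $r\le OPT/|S|$ spend at most $2\cdot OPT$ in total, and that the phases $r>34\cdot OPT$ open nothing. Each of the $O(\log(2|S|))$ other phases spends at most $34\cdot OPT$. ∎

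### No Constant Ratio Is Possible

Our reductions can inspect a returned set but cannot evaluate it. They therefore encode several instances of an NP-complete problem in one network, and use the returned set to discard one of them.

We use Exact Cover by 3-Sets (X3C), which asks whether a universe can be partitioned into triples from a given family. In a list of instances, call index $i$ *dispensable* if either no instance is solvable or some instance other than the $i$-th is solvable.

**Lemma 9.** *Let $M$ be either a constant or the size bound $Z$. Suppose that for all large $Z$, given $M$ instances of X3C of size at most $Z$ with equally many elements, a dispensable index can be found in time polynomial in $Z$. Then P = NP.*

*Proof.* To decide an instance, we maintain a list that contains a solvable instance exactly when the input is solvable. In each round, branch every listed instance on the triple covering its first element, deleting the three elements and all triples that meet them. Then, while the list has at least $M$ members, take $M$ of them and discard a dispensable one. After at most $Z/3$ rounds no elements remain, and the input is solvable exactly when the list is nonempty. ∎

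We need the following gap result of Trevisan [17], which builds on Feige [6]. For every $\Gamma$ there are a constant $\Delta$ and a polynomial-time reduction with these properties. It maps a formula to a positive integer $\kappa$ and a Set Cover instance with sets of size at most $\Delta$. If the formula is satisfiable, $\kappa$ sets cover the universe. Otherwise, more than $\Gamma\kappa$ sets are needed.

We may further assume that the elements are colored with a constant number $\chi$ of colors, and that **no set contains two elements of the same color**. To arrange this, start with gap $2\Gamma$. Take a polynomial-size universal family $\mathcal H$ of maps from the universe to $\chi=\Delta^2$ colors [3]. For each map, make a disjoint copy of the universe colored by it. The sets of this copy are all subsets of original sets without a repeated color.

A set with $p$ equally colored pairs is a union of at most $1+p$ such subsets, and $p$ averages at most $1/2$ over $\mathcal H$. So the minimum cover size is multiplied by a factor between $|\mathcal H|$ and $2|\mathcal H|$. Replacing $\kappa$ by $2|\mathcal H|\kappa$ gives gap $\Gamma$.

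**Theorem 4.** *Unless P = NP, no polynomial-time algorithm finds a constant-factor approximate facility set for FLCC on undirected networks with good functions and arbitrary opening costs.*

*Proof.* Suppose that an algorithm has ratio $\alpha$, an integer. Take $\Gamma=12\alpha$ and the corresponding $\chi$, and define the constants

$$\delta=\frac1{\chi+1},\qquad M=\frac{24\alpha}{\delta},\qquad b=\frac8\delta,\qquad J=M\chi .$$

Given $M$ instances of X3C, let $\varphi_i$ be a formula stating that some instance other than the $i$-th is solvable. If no instance is solvable, every index is dispensable. So assume that one is. Then at most one $\varphi_i$ is unsatisfiable, and by Lemma 9 it suffices to find a satisfiable one.

Reduce each $\varphi_i$ to a colored Set Cover instance with universe $U_i$. By taking disjoint copies, we may assume that all $M$ instances have the same $\kappa$. If $\varphi_i$ is unsatisfiable, any $6\alpha\kappa$ sets leave more than $6\alpha\kappa$ elements uncovered, while they cover at most $6\alpha\kappa\chi$ elements. Thus

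$$\text{if at most }6\alpha\kappa\text{ sets cover all but a }\delta\text{ fraction of }U_i,\text{ then }\varphi_i\text{ is satisfiable.}\tag{2}$$

*The network.* Number the pairs (instance, color) by $1,\dots,J$. The *rank* of an element is the number of its pair. A *rail* is a choice of one set from each of the $M$ instances, so it contains at most one element of each rank.

For each rail $A$, create a path with nodes $(A,p)$ at positions $p=0,\dots,b^J$. Its edges have $\ell(x)=b^{-J}/\max\{x,1\}$. Identify all nodes at position 0 into one node $t$.

For an element $u\in U_i$ of rank $j$, create sources $(u,a)$ for $a=1,\dots,b^j$. With $D=4\alpha\kappa|S|$, each of these sources has demand $D^{J-j}$ and opening cost $\kappa/(|U_i|b^j)$. For every rail $A$ containing $u$, join $(u,a)$ to $(A,ab^{J-j})$ by a *link of rank $j$*, with the constant function $\ell=1/(|S|D^{J-j})$.

The node $t$ has opening cost 0, and all other rail nodes have opening cost $4\alpha\kappa$. The construction has polynomial size.

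*A cheap solution.* Some $\kappa$ rails cover the universes of all satisfiable formulas. Open $t$ and all sources of the remaining universe, if there is one, at cost at most $\kappa$. Route the other sources to $t$ along these rails. The rails cost at most $\kappa$ and the links at most 1. Hence $OPT\le3\kappa$, and the algorithm returns $F$ with $C(F)\le3\alpha\kappa$.

*Decoding.* Let $f_u$ be the fraction of the sources of element $u$ that lie in $F$. The amount spent on the sources of $U_i$ is $\kappa$ times the average of $f_u$ over $U_i$. We output an index $i$ minimizing this average, which is then at most $3\alpha/M=\delta/8$. It remains to show that $\varphi_i$ is satisfiable.

Fix an optimal forest flow to $F$. No rail node other than $t$ is open. No source uses a link of larger rank than its own, since that would cost at least $D/|S|=4\alpha\kappa$.

Consider an element $u$ of rank $j$. Divide the positions into $b^j$ *cells* of length $b^{J-j}$, with boundaries indexed by $a=0,\dots,b^j$. A cell is *served* if some rail containing $u$ is loaded along the whole cell. A boundary $a$ is a *stop* if $b$ divides $a$ or $(u,a)\in F$.

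Follow the path of a source $(u,a)$ that lies strictly between two consecutive stops. Between these stops there are no links of smaller rank, and on a rail containing $u$ all links of rank $j$ belong to $u$. So the path stays on rails containing $u$, changes rails only at cell boundaries, and meets no facility until it reaches one of the two stops. All cells between $a$ and that stop are therefore served.

It follows that at most one cell between two consecutive stops is unserved. Thus the fraction of unserved cells of $u$ is at most $1/b+f_u$.

Choose $p\in\{1,\dots,b^J\}$ uniformly, and take the rails whose edge from position $p-1$ to $p$ is loaded. Every loaded rail edge costs $b^{-J}$, so the expected number of these rails is at most $3\alpha\kappa$. The expected fraction of $U_i$ that they miss is at most $1/b+\delta/8=\delta/4$. By Markov's inequality, for some $p$ there are at most $6\alpha\kappa$ such rails and they miss at most a $\delta$ fraction of $U_i$. By (2), $\varphi_i$ is satisfiable. ∎

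## 6 Instances with Selfish Commuters

The Price of Anarchy of good functions is unbounded. Indeed, let one unit of demand choose between parallel edges with functions $K$ and $\min\{K,1/x\}$, where $K>1$. Using only the first edge is a Nash flow of cost $K$, while the optimum is 1. The best equilibrium, which is what *FLSC* measures, behaves better.

### The Upper Bound

**Lemma 10.** *For every nonempty $F$, some forest flow to $F$ is a Nash flow and costs at most $\lambda R(F)$, where $\lambda=1+\ln(W/w_{\min})$.*

*Proof.* Put $\bar\ell_e(x)=\ell_e(\max\{x,w_{\min}\})$ and $\phi_e(x)=\int_0^x\bar\ell_e(t)\,dt$. Each $\phi_e$ is nondecreasing and concave, so by Lemma 1 some forest flow $x$ minimizes $\sum_e\phi_e(x_e)$.

Shifting a small amount of demand to another path cannot lower this sum. Hence every source uses a shortest path under the lengths $\bar\ell_e(x_e)$. These lengths equal $\ell_e(x_e)$ on loaded edges and are at most $\ell_e(0)$ on the others. So $x$ is a Nash flow.

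For $y\in[w_{\min},W]$ we have

$$g_e(y)\le\phi_e(y)=g_e(w_{\min})+\int_{w_{\min}}^y\frac{g_e(t)}t\,dt\le\lambda g_e(y).$$

All positive loads of forest flows lie in this range. Comparing $x$ with an optimal forest flow proves the lemma. ∎

**Theorem 5.** *For FLSC on undirected networks with good functions and arbitrary opening costs, an $O(1+\log(W/w_{\min}))$-approximate facility set can be found in deterministic polynomial time.*

*Proof.* Take $F$ from Theorem 3. By Lemma 10,

$$B(F)+R^{eq}(F)\le\big(O(\log(2|S|))+33\lambda\big)\,OPT .$$

The claim follows because $|S|\le W/w_{\min}$ and the optimum of *FLSC* is at least $OPT$. ∎

### A Matching Lower Bound

The main gadget is a long path of commuters. If its end is within a threshold distance of a facility, they can all share the path cheaply. If it is any farther, half of them pay a logarithmic cost in every equilibrium.

**Theorem 6.** *Unless P = NP, no polynomial-time algorithm finds a $\frac1{200}\ln|S|$-approximate facility set for all FLSC instances with sufficiently many sources. This holds on undirected networks with good functions, unit demands and a common opening cost.*

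*Proof.* We apply Lemma 9 with $M=Z$. Let the $M$ instances of X3C have $u$ elements each. Write $H_j$ for the $j$-th harmonic number, with $H_0=0$, and put

$$m=2Z^2,\qquad \beta=4+\frac1{m+u},\qquad h(x)=\frac1{\max\{x,1\}} .$$

*The network.* Create nodes $o,t_1,\dots,t_M$, and attach $Mm^2$ sources to $o$ as leaves, by edges of cost 0. Add $M$ identical gadgets, each consisting of the following.

- A path $v_0,v_1,\dots,v_m$ whose edges have function $h$. The nodes $v_1,\dots,v_m$ are sources.
- For each $i\le M$, a node $a_i$. The edge $v_0a_i$ has constant function 3, and the edge $a_it_i$ has function $1+h$.
- For each triple of instance $i$, a node joined to $a_i$ by an edge with function $1+h$.
- For each element of instance $i$, a source joined to the nodes of its triples by edges with constant function 3.
- An *exit* edge from each source to $o$, with a constant function. Its value is $\beta+4/3$ for an element, and $\beta+\max\{H_{m/2},\,H_m-H_{m-j}\}$ for $v_j$.

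All demands are 1 and all opening costs are $Mm$. For large $Z$ we have $|S|\le Z^6$. Since $H_{m/2}\ge2\ln Z$, the ratio $\alpha=\frac1{200}\ln|S|$ satisfies $56\alpha<H_{m/2}$. As before, we may assume that some instance is solvable.

*A cheap solution.* Let instance $i$ be solvable, and open $o$ and $t_i$. In every gadget, route the path sources through $v_0$ and $a_i$ to $t_i$. Route the elements of instance $i$ through the triples of an exact cover and $a_i$ to $t_i$. All other elements take their exits. This is a forest flow. Label the nodes as follows.

| Node | Label |
|---|---|
| $t_i$, $o$ and its leaves | $0$ |
| $a_i$ | $\beta-3$ |
| $v_j$ | $\beta+H_m-H_{m-j}$ |
| any element | $\beta+4/3$ |
| any other node | $\beta-5/3$ |

Across each edge $e$ the labels differ by at most $\ell_e(x_e)$, and along the flow they drop by exactly that amount. So the flow is a Nash flow. In each gadget the path sources pay $m\beta+m\le6m$, and the elements pay at most $6Mu\le6m$. With the two facilities, the total cost is at most $14Mm$.

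*The returned set.* The algorithm returns a set $F$ that has a Nash flow with total cost at most $14\alpha Mm$. Let $\pi(v)$ be the distance from $v$ to $F$ under this flow. Whenever flow crosses an edge, $\pi$ drops by exactly the length of that edge.

For large $Z$ we have $|F|\le14\alpha\le M/2$. So at least $M/2$ gadgets are *free*, meaning that they contain no facility. Moreover $\pi(o)=0$, since otherwise the leaves of $o$ would pay at least $4Mm^2$. In particular, no flow leaves $o$ through an exit.

*Claim 1: some free gadget has $\pi(v_0)\le\beta$.*

Consider a free gadget with $\pi(v_0)>\beta$, and suppose that $\pi(v_j)<H_{m/2}$ for some $j\ge m/2$. Then $v_j$ uses no exit of a path node, so its flow runs along the path to $v_0$. Let $p\ge j$ be maximal such that each of the first $p$ path edges carries flow towards $v_0$.

These edges carry no flow in the other direction, as $\pi$ strictly decreases towards $v_0$. By maximality, no flow enters $v_p$ from the far side of the path. So the $s$-th path edge has load at most $p-s+1$, for every $s\le p$. Consequently,

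$$\pi(v_p)\ge\pi(v_0)+H_p>\beta+\max\{H_{m/2},\,H_m-H_{m-p}\}.$$

The right side is the length of the exit of $v_p$, a contradiction.

Thus every free gadget with $\pi(v_0)>\beta$ pays at least $(m/2)H_{m/2}$. If Claim 1 failed, the total cost would be at least $MmH_{m/2}/4>14\alpha Mm$.

*Claim 2: some $t_i\in F$ corresponds to a solvable instance $i$.*

Fix a gadget given by Claim 1. Since $\beta<5$ and all exits are longer than $\beta$, a shortest path from $v_0$ to $F$ must be $v_0,a_i,t_i$ for some $t_i\in F$. Its length is at most $\beta$, so the edge $a_it_i$ has load at least $m+u$.

We determine where this load can come from. For each $j$, let $K_j$ consist of $t_j$ together with the nodes $a_j$ and the triple nodes of instance $j$ in all gadgets. The set $K_j$ contains no source. Every edge leaving it has length 3 and leads to an element or to a copy of $v_0$. All these nodes have $\pi<6$, because $\pi(o)=\pi(t_i)=0$. So flow that enters $K_j$ arrives at a node with $\pi<3$ and never leaves $K_j$. In addition, no flow continues past $t_i$.

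Hence the edge $a_it_i$ of our gadget can be used only by the $m$ path sources and the $u$ elements of instance $i$ in that gadget. Its load is therefore exactly $m+u$, and each of these elements sends its whole demand through it.

If an element passes through a triple whose edge to $a_i$ has load $x$, it pays $\beta+1+h(x)$. Comparison with its exit gives $x\ge3$. Only the three elements of the triple can supply this load, so each of them sends its whole demand through that triple. The used triples thus form an exact cover, which proves Claim 2.

Since $|F|\le M/2$, there is an index $j$ with $t_j\notin F$. By Claim 2 it is dispensable, and Lemma 9 completes the proof. ∎

## 7 Conclusion and Open Questions

For undirected networks with good functions, we showed that a constant-factor placement can be found under a common opening cost or a cardinality bound, although a constant-factor routing is hard to find. Arbitrary opening costs, or selfish commuters, make the placement itself hard.

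Three questions remain. The first is the true ratio for *FLCC* with arbitrary opening costs, which lies between superconstant and logarithmic. The second is whether $\log(W/w_{\min})$ in Theorem 5 can be replaced by $\log|S|$ for unequal demands. The third is whether one can efficiently order the nodes so that, for every $k$, the first $k$ form a constant-factor $k$-median solution.

## Appendix A. Why the Algorithms Cannot Also Return the Flow

A Cost-Distance instance with edge costs $c_e$ and lengths $l_e$ asks for a cheapest forest flow to a given node $t$, under the good functions $\ell_e(x)=l_e+c_e/\max\{x,w_{\min}\}$; see [9]. By [5], instances with $n$ nodes admit no $o(\log\log n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$.

Suppose that an algorithm returned both facilities and a flow, with constant ratio $\alpha$, in the setting of Theorem 1 or of Theorem 2. Take a Cost-Distance instance with optimum $\tau>0$, and glue $n$ copies of it at $t$. For the $k$-median variant set $k=1$. For a common opening cost set $B=n\tau'$, where $\tau'\in(\tau/2,\tau]$ is found by trying all powers of two.

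In either case the returned solution costs at most $2\alpha n\tau$ and has at most $4\alpha$ facilities. For large $n$, at least $n/2$ copies contain no facility other than possibly $t$, so all their demand is routed to $t$. The cheapest of these copies pays at most $4\alpha\tau$. The procedure in the proof of Lemma 1 turns its flow into a forest flow in polynomial time without increasing the cost. This would be a $4\alpha$-approximation for Cost-Distance.
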